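\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{Differential inclusions and Sobolev quasi-Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanov, Krastanov and Ribarska solve nonconvex differential inclusions at their ``bad points'' by means of a piecewise smooth quasi-Lyapunov function. We determine when one may use instead a continuous $W^{1,p}$ function which all velocities increase at least at unit rate at almost every good point. Consider bounded closed-valued right-hand sides on open subsets of $\R^n$ which, on the good set, have a concave modulus of continuity $\omega$ and values spanning at least $k\ge1$ dimensions. For $p<\infty$, existence on the closure of the good set is guaranteed if and only if $\int_0^1 dr/\omega(r)$ or $\int_0^1 r^{n-k-1}\omega(r)^{-p}\,dr$ diverges. For a H\"older exponent $\alpha<1$ this means $\alpha p\ge n-k$. For $k=1$, uniqueness of trajectories does not lower this H\"older threshold: whenever $\alpha p<n-1$, we construct a counterexample whose trajectories are unique on the good set and whose quasi-Lyapunov function is smooth there outside a set of zero length.
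\end{abstract}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 34A60, 34A36, 34A12, 46E35}

\section{Introduction}

This paper is about the local solvability of the problem
$$\dot x\in F(x),\qquad x(0)=x_0,$$
where $F$ is a uniformly bounded multi-valued mapping with nonempty closed values in $\R^n$, $n\ge2$. A solution is an absolutely continuous function on an interval $[0,T]$, $T>0$, which satisfies the inclusion almost everywhere.

Solutions exist if $F$ is lower semi-continuous, or if it is upper semi-continuous with convex values. Upper semi-continuity alone is not enough: in Filippov's example the velocity is $-\sgn x$ for $x\ne0$, the value at zero is $\{-1,1\}$, and no solution starts from zero (cf.\ \cite{D}). Results of Olech type require convexity only on a set of ``bad points'' (cf.\ \cite{O}, \cite{KR}). Ivanov, Krastanov and Ribarska \cite{IKR} replaced this convexity by a quasi-Lyapunov function: a continuous function $w\ge0$ which vanishes exactly at the bad points, is piecewise smooth elsewhere, and grows at least at unit rate along suitable velocities. They mention the possibility of non-smooth variants. The subsequent paper \cite{I} goes in another direction and treats two smooth fields separated by a hypersurface.

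We find how far the smoothness can be relaxed in the Sobolev scale. We work in the basic situation behind Corollary 3.4 of \cite{IKR}: the mapping $F$ is regular on the open set $\Omega=\{w>0\}$, and all its velocities increase $w$ there. We ask only that $w$ be continuous, that $w\in W^{1,p}_{loc}(\Omega)$ with $1\le p<\infty$, and that the growth inequality hold almost everywhere. Suppose that on $\Omega$ the mapping $F$ has a concave modulus of continuity $\omega$ and its values span at least $k\ge1$ dimensions. Theorem \ref{main} states that these assumptions guarantee a solution from every point of the closure of $\Omega$ in the domain if and only if
\begin{equation}\label{crit}
\int_0^1\frac{dr}{\omega(r)}=\infty\qquad\text{or}\qquad\int_0^1\frac{r^{n-k-1}}{\omega(r)^p}\,dr=\infty .
\end{equation}

The simplest counterexample traps trajectories in a line on which the inequality fails. One might hope to restore existence by assuming that trajectories are unique, or that the exceptional set is too small to carry a trajectory. Theorem \ref{ex} shows that both assumptions together do not improve the threshold for single-valued H\"older fields. It gives a perturbation of Filippov's example in which $w$ has derivative at least $1$ at almost every time along \emph{every} trajectory, and yet all trajectories run into the set $\{w=0\}$.

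The known criteria for monotonicity of a continuous function along trajectories use generalized derivatives at every point (cf.\ Chapter 4 of \cite{CLSW}). An inequality almost everywhere is classically sufficient in two extreme cases: when the function is Lipschitz (this is the theory of subsolutions for convex Hamiltonians, cf.\ Chapter II of \cite{BCD}), and when the field is Lipschitz. We know of no earlier sharp result between them. The first condition in (\ref{crit}) is Osgood's, and its role for continuity and transport equations is known from \cite{AB}, \cite{FM} and \cite{CK}. The closest relative of Theorem \ref{ex} known to us is due to Bonicatto and Gusev \cite{BG}. They construct fields with unique trajectories for which the continuity equation has nontrivial signed solutions with zero initial data. Their fields are discontinuous and their solutions are singular measures.

Section 2 collects the tools that we borrow. Section 3 proves the criterion (\ref{crit}), and Section 4 constructs the example with unique trajectories. Section 5 comments on the assumptions.

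\section{Preliminaries}

\begin{definition}
A modulus is a continuous concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes only at $0$. A compact-valued mapping $F$ is $\omega$-continuous on an open set if on each compact subset the Hausdorff distance between $F(x)$ and $F(x')$ is at most a constant times $\omega(|x-x'|)$.
\end{definition}

By concavity, $\omega$ is subadditive and $\omega(r)/r$ is nonincreasing. Hence locally Lipschitz functions are $\omega$-continuous, and $\omega$-continuity is preserved by products and by composition with locally Lipschitz functions.

Nonconvexity will be handled with directionally continuous selections.

\begin{thm}[\cite{B}, \cite{BC}]\label{selection}
Let $\Omega\subseteq\R^n$ be open, $F:\Omega\rightrightarrows\R^n$ be lower semi-continuous with nonempty closed values, and $M>0$. There is $g:\R\times\Omega\to\R^n$ with $g(t,x)\in F(x)$ such that $g(t_j,x_j)\to g(t,x)$ whenever $(t_j,x_j)\to(t,x)$ and $|x_j-x|\le M(t_j-t)$.
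\end{thm}

Recall that $\zeta$ is a proximal subgradient of $V$ at $z$ if, for some $\sigma\ge0$, we have $V(z')\ge V(z)+\langle\zeta,z'-z\rangle-\sigma|z'-z|^2$ for all $z'$ near $z$.

\begin{thm}[\cite{CLSW}, Chapter 4, Theorem 6.1]\label{decrease}
Let $G:\R^m\rightrightarrows\R^m$ be uniformly bounded and upper semi-continuous with nonempty convex compact values. Let $V$ be continuous on an open set $O$. Assume that $\min_{v\in G(z)}\langle\zeta,v\rangle\le0$ for every $z\in O$ and every proximal subgradient $\zeta$ of $V$ at $z$. Then each $z_0\in O$ is the initial point of a trajectory $z:[0,\infty)\to\R^m$ of $G$ such that $V(z(t))\le V(z_0)$ whenever $z([0,t])\subseteq O$.
\end{thm}

The next lemma is the known construction of generalized Steiner points (cf.\ \cite{De}).

\begin{lem}\label{steiner}
Let $F$ be $\omega$-continuous on $\Omega$ with nonempty compact values and let $x_0\in\Omega$. The values at $x_0$ of the $\omega$-continuous selections of $\co F$ are dense in $\co F(x_0)$.
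\end{lem}

\begin{proof}
Let $h_x$ be the support function of $F(x)$. For a smooth compactly supported probability density $\eta$ on $\R^n$ put
$$f_\eta(x)=\int\eta\,\nabla h_x=-\int h_x\,\nabla\eta .$$
The first expression shows that $f_\eta(x)\in\co F(x)$, and the second that $f_\eta$ is $\omega$-continuous. The points $f_\eta(x_0)$ form a convex set. When $\eta$ concentrates at $\xi$, Euler's identity gives $\langle\xi,f_\eta(x_0)\rangle\to h_{x_0}(\xi)$. So this set has the same support function as $\co F(x_0)$.
\end{proof}

\section{Main result}

In this section $D\subseteq\R^n$ is open and $F:D\rightrightarrows\R^n$ is uniformly bounded with nonempty closed values. For a continuous $w:D\to[0,\infty)$ we write $\Omega=\{w>0\}$. The points of $D\setminus\Omega$ are the bad points, and no continuity of $F$ is assumed at them.

\begin{definition}\label{ql}
Let $1\le p\le\infty$. A continuous function $w:D\to[0,\infty)$ is a $W^{1,p}$ quasi-Lyapunov function for $F$ if $w\in W^{1,p}_{loc}(\Omega)$ and
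$$\min_{v\in F(x)}\langle\nabla w(x),v\rangle\ge1\quad\text{for almost every }x\in\Omega .$$
\end{definition}

The definition in \cite{IKR} uses a maximum over tangent velocities. We show in Section 5 that a maximum is useless once the inequality is required only almost everywhere.

We first reduce existence to a pointwise condition. The proof combines Bressan's method \cite{B} with the passage to a bad initial point from \cite{IKR}.

\begin{prop}\label{exist}
Let $w:D\to[0,\infty)$ be continuous and $F$ be lower semi-continuous on $\Omega$. Assume that
\begin{equation}\label{visc}
\begin{array}{c}
\text{if $\varphi\in C^1$ and $w-\varphi$ has a local maximum at $x\in\Omega$,}\\
\text{then $\langle\nabla\varphi(x),v\rangle\ge1$ for all $v\in F(x)$.}
\end{array}
\end{equation}
Then from each $x_0\in D\cap\overline\Omega$ there starts a solution with $w(x(t))\ge w(x_0)+t$.
\end{prop}

\begin{proof}
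Let $c$ bound $F$, and take $g$ from Theorem \ref{selection} with $M=c+1$. For $x\in\Omega$ let $G(t,x)$ be the intersection of the sets $\overline{\co}\,g(U)$ over all neighborhoods $U$ of $(t,x)$. For $x\notin\Omega$ let $G(t,x)$ be the closed ball of radius $c$ about zero. Then $G$ is upper semi-continuous with convex compact values.

Let $x(\cdot)$ be a trajectory of $G$ with $x(t)\in\Omega$. For $s>t$ we have $|x(s)-x(t)|<M(s-t)$, so $G(s,x(s))$ shrinks to $g(t,x(t))$ as $s\downarrow t$. Thus the right derivative of $x(\cdot)$ at $t$ equals $g(t,x(t))\in F(x(t))$.

A proximal subgradient of $V(t,x)=t-w(x)$ at $(t,x)\in\R\times\Omega$ has the form $(1,-\xi)$, and (\ref{visc}) gives $\langle\xi,g(t,x)\rangle\ge1$. Choose points $x_j\in\Omega$ tending to $x_0$. Theorem \ref{decrease}, applied to $\{1\}\times G$, yields trajectories $x_j(\cdot)$ of $G$ starting from $x_j$ with $w(x_j(t))\ge w(x_j)+t$ as long as they stay in $\Omega$. For a small $T>0$ and all large $j$ they stay in a compact subset of $D$ on $[0,T]$, and the inequality keeps them in $\Omega$. A subsequence converges uniformly to a trajectory of $G$ with $w(x(t))\ge w(x_0)+t$. It lies in $\Omega$ for $t>0$, so it is a solution for $F$.
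\end{proof}

Condition (\ref{visc}) will follow from a maximum principle.

\begin{lem}\label{maxpr}
Let $d\ge0$, $1\le p<\infty$, and let $O\subseteq\R\times\R^d$ be open. Let $b:O\to\R^d$ be $\omega$-continuous, and let a continuous $\psi\in W^{1,p}_{loc}(O)$ satisfy $\psi_t+\langle b,\nabla_y\psi\rangle\ge c>0$ almost everywhere. If $\int_0^1dr/\omega(r)$ or $\int_0^1r^{d-1}\omega(r)^{-p}dr$ diverges, then $\psi$ has no local maximum.
\end{lem}

\begin{proof}
The case $d=0$ is clear. Let $d\ge1$ and suppose that $\psi$ has a local maximum, equal to $0$, at the origin. By Peano's theorem there is a $C^1$ solution $y_*$ of $\dot y=b(t,y)$ with $y_*(0)=0$. After the change of variables $y\mapsto y-y_*(t)$ we have, on a cylinder $[0,T]\times\{|y|\le R\}$,
$$\psi\le0,\qquad b(t,0)=0,\qquad|b(t,y)-b(t,y')|\le L\,\omega(|y-y'|).$$

Let the second integral diverge. For small $|y|$, continuity gives $\psi(T,y)-\psi(0,y)\le cT/2$. For almost every such $y$ we may integrate the differential inequality in $t$, and we obtain
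$$\frac{cT}2\le L\,\omega(|y|)\int_0^T|\nabla_y\psi(t,y)|\,dt .$$
By H\"older's inequality, $\int_0^T|\nabla_y\psi|^pdt\ge c'\omega(|y|)^{-p}$ with $c'>0$. Integration in $y$ contradicts $\nabla\psi\in L^p$.

Let the first integral diverge. Choose $r<R$ with $\psi(0,y)\ge-cT/2$ for $|y|\le r$, and put
$$\zeta=\min\Big\{1,\Big(\int_{|y|}^r\frac{ds}{\omega(s)}-Lt\Big)^+\Big\},\qquad u=\min\big\{\zeta,(ct-cT/2-\psi)^+\big\}.$$
The function $\zeta$ is Lipschitz, equals $1$ near $[0,T]\times\{0\}$, vanishes for $|y|\ge r$, and satisfies $\zeta_t+\langle b,\nabla_y\zeta\rangle\le0$ almost everywhere. So $u$ is a continuous nonnegative $W^{1,1}$ function which satisfies the same inequality. Moreover, $u(0,\cdot)=0$ and $u(T,0)>0$.

Set $m(t)=\int u\,dy$ and $P(t)=\int|\nabla_yu|\,dy$. Let $b_\delta$ be the mollification of $b$ in $y$ at a scale $\delta<R-r$. On $\{|y|\le r\}$ we have $|b-b_\delta|\le L\omega(\delta)$ and $|\mathrm{div}\,b_\delta|\le C\omega(\delta)/\delta$. Hence, for almost every $t$ and all such $\delta$,
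$$m'\le\int\langle b_\delta-b,\nabla_yu\rangle\,dy+\int u\,\mathrm{div}\,b_\delta\,dy\le C\,\omega(\delta)\Big(P+\frac m\delta\Big).$$
Taking $\delta=m(t)$ gives $m'\le C(P+1)\,\omega(m)$ wherever $0<m<R-r$. Since $P\in L^1$ and $m(0)=0$, Osgood's lemma implies $m\equiv0$. This contradicts $u(T,0)>0$.
\end{proof}

\begin{thm}\label{main}
Let $1\le k\le n$, $1\le p<\infty$, and let $\omega$ be a modulus.
\begin{enumerate}[(a)]
\item Assume (\ref{crit}). Let $w$ be a $W^{1,p}$ quasi-Lyapunov function for $F$, let $F$ be $\omega$-continuous on $\Omega$, and let $\dim\mathrm{span}\,F(x)\ge k$ on $\Omega$. Then from each $x_0\in D\cap\overline\Omega$ there starts a solution with $w(x(t))\ge w(x_0)+t$.
\item Assume that (\ref{crit}) fails. Then there are $F$ and $w$ on $D=\R^n$ which satisfy all the other assumptions of (a), such that the bad points form a linear subspace of dimension $k-1$ and no solution starts from any of them. In addition, $F$ is upper semi-continuous and $w\in W^{1,p}_{loc}(\R^n)$.
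\end{enumerate}
\end{thm}

\begin{proof}
(a) By Proposition \ref{exist} it suffices to verify (\ref{visc}). Suppose that it fails at $\bar x\in\Omega$ for some $\varphi$. The set $\{v\in\co F(\bar x):\langle\nabla\varphi(\bar x),v\rangle<1\}$ is nonempty and relatively open in $\co F(\bar x)$, so it has the same linear span. By Lemma \ref{steiner} there are $\omega$-continuous selections $f_1,\dots,f_k$ of $\co F$ whose values at $\bar x$ lie in this set and are linearly independent.

Choose a linear map $\pi:\R^n\to\R^k$ which sends these values to the standard basis, and let $e=(1/k,\dots,1/k)$. Near $\bar x$ there are unique functions $\lambda_i$ such that $g=\sum\lambda_if_i$ satisfies $\pi g=e$. They are $\omega$-continuous, and $\lambda_i(\bar x)=1/k$. The function $\psi=w-\varphi-|x-\bar x|^2$ has a strict local maximum at $\bar x$. Almost everywhere near $\bar x$,
$$\langle\nabla\psi,g\rangle\ge\sum_i\lambda_i-\langle\nabla\varphi+2(x-\bar x),g\rangle\ge c>0,$$
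because the middle expression is continuous and is positive at $\bar x$.

The field $g$ takes values in $E=\pi^{-1}(\R e)$. We identify $E$ with $\R\times\R^{n-k}$ so that $g=(1,b)$. Since the maximum is strict, the restriction of $\psi$ to $x+E$ has a local maximum near $\bar x$ for every $x$ close to $\bar x$. By Fubini's theorem, for almost every such $x$ the restriction is of class $W^{1,p}$ and satisfies the above inequality almost everywhere. This contradicts Lemma \ref{maxpr} with $d=n-k$.

(b) Both integrals converge, so $d=n-k\ge1$. For $x=(x_1,y)\in\R^{1+d}\setminus\{0\}$ let $\vartheta\in[0,\pi]$ be the angle between $x$ and the positive $x_1$-axis. Off the axis, let $e_\vartheta=(-\sin\vartheta,\cos\vartheta\,y/|y|)$. Put
$$q(\vartheta)=1+\int_0^\vartheta\frac{ds}{\omega(\sin s)},\qquad w=|x|\,q(\vartheta),\qquad f=-\frac x{|x|}+(1+q(\pi))\,\omega(\sin\vartheta)\,e_\vartheta ,$$
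where the last term is zero on the axis and $w(0)=0$.

The function $q$ is bounded because the first integral converges. So $w$ is continuous, and it is $C^1$ off the axis. Its gradient $q\,x/|x|+q'e_\vartheta$ belongs to $L^p_{loc}(\R^{1+d})$ because the second integral converges. Hence $w\in W^{1,p}_{loc}(\R^{1+d})$. Off the axis,
$$\langle\nabla w,f\rangle=1+q(\pi)-q(\vartheta)\ge1 .$$
By concavity, the map $y\mapsto\omega(|y|)y/|y|$ has modulus of continuity $3\omega$. Since $\sin\vartheta=|y|/|x|$, the field $f$ is $\omega$-continuous off the origin.

Let $A\subset\R^{k-1}$ consist of zero and the standard basis. For $(x,s)\in\R^{1+d}\times\R^{k-1}$ define
$$F(x,s)=\{f(x)\}\times A\quad(x\ne0),\qquad F(0,s)=\{v:1\le|v|\le\sup|f|\}\times A,$$
and regard $w$ as independent of $s$. All the stated properties of $F$ and $w$ hold. Along a solution, $|x|$ has derivative $-1$ wherever $x\ne0$. So a solution with $x(0)=0$ has $x\equiv0$, which the values $F(0,s)$ do not permit.
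\end{proof}

\begin{corol}
\begin{enumerate}[(i)]
\item For $\omega(r)=r^\alpha$ with $0<\alpha<1$, the existence statement of Theorem \ref{main}(a) is true if and only if $\alpha p\ge n-k$.
\item If $F$ has a locally Lipschitz quasi-Lyapunov function and is lower semi-continuous on $\Omega$, then a solution starts from each point of $D\cap\overline\Omega$. This fails for functions which belong to $W^{1,p}_{loc}$ for all finite $p$, even if $F$ is single-valued and continuous off one point.
\end{enumerate}
\end{corol}

\begin{proof}
Part (i) is immediate. For (ii), let $x\in\Omega$, $v\in F(x)$ and $\varepsilon>0$. Lower semi-continuity and the boundedness of $\nabla w$ give $\langle\nabla w,v\rangle\ge1-\varepsilon$ almost everywhere near $x$. Hence $w(x+hv)\ge w(x)+(1-\varepsilon)h$ for small $h>0$, and (\ref{visc}) follows. For the last assertion, use the example from (b), which does not depend on $p$, with $k=1$ and $\omega(r)=1/(2-\log\min\{r,1\})$.
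\end{proof}

\section{An example}

In the proof of Theorem \ref{main}(b) the trajectories merge into an axis, and the quasi-Lyapunov inequality fails along this axis. We now remove both features. Let $B=\{x\in\R^n:x_1=0\}$, and let $\mathcal H^1$ be the one-dimensional Hausdorff measure.

\begin{thm}\label{ex}
Let $0<\alpha<1$, $1\le p<\infty$, $\alpha p<n-1$ and $\varepsilon>0$. There exist a locally $\alpha$-H\"older field $f=(-\sgn x_1,g)$ on $\R^n\setminus B$ with $|g|\le\varepsilon$, a continuous function $\overline w\ge0$ in $W^{1,p}_{loc}(\R^n)$ which vanishes exactly on $B$, and a relatively closed set $S\subset\R^n\setminus B$ with $\mathcal H^1(S)=0$, such that:
\begin{enumerate}[(i)]
\item the solutions of $\dot x=f(x)$ in $\R^n\setminus B$ are unique, forward and backward in time;
\item $\overline w$ is $C^\infty$ off $B\cup S$, and $\langle\nabla\overline w,f\rangle\ge1$ at every point off $B\cup S$;
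\item the mapping equal to $\{f\}$ off $B$ and to $\{-1,1\}\times\{v\in\R^{n-1}:|v|\le\varepsilon\}$ on $B$ is upper semi-continuous, and no solution starts from a point of $B$.
\end{enumerate}
\end{thm}

By Theorem \ref{main}(a) with $k=1$, no such example exists when $\alpha p\ge n-1$.

We start from a field with finitely many attracting and repelling segments, which carry the whole decrease of the function. Each segment is then replaced by many shorter ones, arranged so that the position of a trajectory among them almost determines when it leaves. Trajectories become unique in the limit. The passage to the limit uses the fact that almost-uniqueness is an open condition, as in Orlicz's theorem on generic uniqueness \cite{Or}.

Put $d=n-1$, fix $\gamma\in(\alpha,1)$ with $\gamma p<d$, and write $[s]=|s|^\gamma\sgn s$. Let $\T=\R/\mathbb Z$. All $d$ transversal coordinates will obey the same scalar equation $\dot s=v(t,s)$. Accordingly, for $v:[0,1]\times\T\to\R$ and $w:[0,1]\times\T^d\to\R$ we set
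$$L_vw=w_t+\sum_{i=1}^dv(t,y_i)\,w_{y_i},\qquad\|(v,w)\|=\|v\|_{C^\alpha}+\|w\|_\infty+\|w\|_{W^{1,p}} .$$
Below, smooth means $C^\infty$, and cut-off functions are smooth with values in $[0,1]$.

\begin{definition}\label{adm}
A pair $(v,w)$ of continuous functions is admissible with rate $\lambda>1$ if there are finitely many disjoint compact intervals $I\subset(0,1)$, finite sets $Z_I\subset\T$, and smooth functions $\beta_I\ge0$ which are positive exactly on $\inte I$, such that:
\begin{enumerate}[(i)]
\item $v$ is smooth off $\bigcup I\times Z_I$, and for $z\in Z_I$ we have $v=\pm\beta_I(t)[s-z]$ near $I\times\{z\}$. We call $z$ a source or a sink according as the sign is $+$ or $-$.
\item $w$ is smooth and $L_vw\ge\lambda$ off the union $\Sigma$ of the segments $I\times\{z\}$, $z\in Z_I^d$.
\item For each such segment, $w(\cdot,z)$ is smooth, and near the segment $|w_t|\le C$ and $|\nabla_yw|\le C|y-z|^{-\gamma}$.
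\item The endpoints of each $I$ are quiet. Here $t\in I$ is called quiet if $w$ is independent of $y$ near each point $(t,z)$, $z\in Z_I^d$.
\end{enumerate}
\end{definition}

Since $\gamma>\alpha$ and $\gamma p<d$, an admissible pair has finite norm. If $t$ is quiet, then $w$ is smooth and $w_t\ge\lambda$ near each point $(t,z)$, $z\in Z_I^d$.

A \emph{profile} is a continuous function $V:\R\to\R$ which has finitely many zeros, is smooth elsewhere, equals $\pm[s-a]$ near each zero $a$, and equals $\pm[s]$, with a single choice of sign, for large $|s|$.

\begin{lem}\label{corr}
Let $V_1,\dots,V_d$ be profiles, let $\mathbf V(y)=(V_1(y_1),\dots,V_d(y_d))$, and let $Z$ be the zero set of $\mathbf V$. For all $R,\eta>0$ there is a continuous compactly supported function $H$, smooth off $Z$, such that off $Z$
$$|\nabla H|\le C\dist(y,Z)^{-\gamma},\qquad\langle\mathbf V,\nabla H\rangle\ge-\eta,\qquad\langle\mathbf V,\nabla H\rangle\ge1\ \text{ for }|y|\le R .$$
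\end{lem}

\begin{proof}
First consider the model $\mathbf V_0=(\epsilon_i[y_i])_i$ with $\epsilon_i=\pm1$. Put $q=\sum\epsilon_iy_i^2$ and $\nu=\sum|y_i|^{1+\gamma}\ge|y|^{1+\gamma}$. We have $\langle\mathbf V_0,\nabla q\rangle=2\nu$, $|\langle\mathbf V_0,y\rangle|\le\nu$ and $|q|\le|y|^2$. Hence $H_0=q|y|^{-1-\gamma}$ satisfies
$$\langle\mathbf V_0,\nabla H_0\rangle\ge(1-\gamma)\,\nu\,|y|^{-1-\gamma}\ge1-\gamma .$$

Now let $\epsilon_i$ be the sign of the profile $V_i$ at infinity. Choose smooth functions $P_i$ with $P_i'V_i>0$ off the zeros of $V_i$ and $P_i'(s)=2\epsilon_is$ for large $|s|$. For $P=\sum P_i(y_i)$, the function $\langle\mathbf V,\nabla P\rangle$ is continuous, and it is positive off $Z$. At each point of $Z$, add to $P$ a small positive multiple of the translated model function $H_0$ with the local signs, cut off near that point. We obtain $H_1$ such that $\langle\mathbf V,\nabla H_1\rangle$ has a positive lower bound on each bounded subset of $\R^d\setminus Z$. At infinity,
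$$H_1=q+O(1),\qquad\langle\mathbf V,\nabla H_1\rangle=2\nu+O(1),\qquad|\langle\mathbf V,y\rangle|\le\nu+O(1).$$

For $\Lambda\ge1$ put $H_2=H_1(\Lambda^2+|y|^2)^{-(1+\gamma)/2}$. Then
$$(\Lambda^2+|y|^2)^{(1+\gamma)/2}\langle\mathbf V,\nabla H_2\rangle=\langle\mathbf V,\nabla H_1\rangle-(1+\gamma)\frac{H_1\langle\mathbf V,y\rangle}{\Lambda^2+|y|^2}.$$
Outside a ball independent of $\Lambda$, the right-hand side is at least $(1-\gamma)\nu/2$. Inside this ball, the last term is $O(\Lambda^{-2})$. So we can fix $\Lambda$ and multiply $H_2$ by a constant to get $\langle\mathbf V,\nabla H_2\rangle\ge1$ on $\R^d\setminus Z$.

Finally, $|\mathbf V||H_2|\le C'(1+|y|)$. Since $\int_0^\infty dr/(1+r)=\infty$, there is a compactly supported cut-off $\chi$, equal to $1$ near $\{|y|\le R\}$, with $(1+|y|)|\nabla\chi|\le\eta/C'$. Take $H=\chi H_2$.
\end{proof}

We measure non-uniqueness as follows. For a compact interval $J$, let $\Delta^+(v,J)$ be the supremum of $|a(t)-b(t)|$ over all $t\in J$ and all solutions $a,b:J\to\R$ of $\dot s=v(t,s)$ which agree at some time $t'\le t$. Define $\Delta^-$ in the same way with $t'\ge t$.

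\begin{lem}\label{step}
Let $(v,w)$ be admissible with rate $\lambda$, and let $I$ be one of its intervals. Let $J\subseteq[0,1]$ be a compact interval which contains $I$ in its interior and meets none of the other intervals. Let $U$ be a neighborhood of $I\times Z_I^d$, and let $1<\lambda'<\lambda$ and $\delta>0$. There is an admissible pair $(\tilde v,\tilde w)$ with rate $\lambda'$ such that:
\begin{enumerate}[(a)]
\item $\|(\tilde v-v,\tilde w-w)\|<\delta$, $\tilde v=v$ for $t\notin I$, and $\tilde w=w$ off $U$;
\item $I$ is replaced by finitely many subintervals, the other segments are unchanged, and the new segments lie in $U$ and are covered by finitely many open balls whose radii sum to less than $\delta$;
\item $\Delta^+(\tilde v,J)<\delta$ and $\Delta^-(\tilde v,J)<\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $Z=Z_I$ and $\beta=\beta_I$, and let $N$ be the number of points of $Z^d$. The construction depends on a small number $\sigma>0$. In each of Steps 1--3, the parameters are chosen so that the pair changes by less than $\sigma$ in norm and the rate drops by less than $(\lambda-\lambda')/3$.

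\emph{Step 1: making most times quiet.} Choose a smooth $1$-periodic function $\kappa\ge0$ with mean $1$ which vanishes on an open subset of $[0,1]$ of measure greater than $1-\sigma/N$. For $h>0$ and $a\in[0,1]$ let
$$\Phi(s)=\int_0^s\kappa(a+s'/h)\,ds' .$$
Then $0\le\Phi'\le\max\kappa$ and $|\Phi(s)-s|\le2h$. Put $u=w-\lambda t$. By Fubini's theorem, for each $h$ we can choose $a$ such that, for all $t\in I$ outside a set of measure less than $\sigma$, the function $\Phi$ is constant near each value $u(t,z)$, $z\in Z^d$.

Let $\chi$ be a cut-off, equal to $1$ near $I\times Z^d$ and supported in a small neighborhood of this set inside $U$. Define $w_1=w+\chi(\Phi(u)-u)$. Since $L_vu\ge0$, we have
$$L_vw_1=\lambda+(1-\chi+\chi\Phi'(u))L_vu+(\Phi(u)-u)L_v\chi\ge\lambda-O(h),$$
$$\|\nabla(w_1-w)\|_{L^p}\le(1+\max\kappa)\|\nabla u\|_{L^p(\mathrm{supp}\,\chi)}+O(h).$$
We first make the support of $\chi$ small and then $h$. Near the segments, $w_1=\lambda t+\Phi(u)$. So $(v,w_1)$ is admissible, and its non-quiet times in $I$ form a compact subset of $\inte I$ of measure less than $\sigma$.

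\emph{Step 2: cutting the segments.} Choose disjoint compact intervals $I_1<\dots<I_K$ in $\inte I$, of total length less than $\sigma$, whose interiors cover the non-quiet times. By adding short intervals, arrange that all components of $I\setminus\bigcup I_j$ are shorter than $\sigma$. Let $\theta$ be a cut-off which is positive exactly on $\bigcup\inte I_j$ and equals $1$ near the non-quiet times. Let $\beta_j=\beta\theta$ on $I_j$ and $\beta_j=0$ elsewhere.

Fix a cut-off $\zeta$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For $t\in I$, $z\in Z$ and $|s-z|\le2r$ put
$$v_1(t,s)=\pm\beta(t)\Big(1-(1-\theta(t))\,\zeta\Big(\frac{s-z}r\Big)\Big)[s-z],$$
with the old sign of $z$. Elsewhere let $v_1=v$. The difference $v_1-v$ is $O(r^\gamma)$ uniformly and $O(r^{\gamma-\alpha})$ in $C^\alpha$. It vanishes outside a fixed compact set of quiet times, and for these times $\nabla_yw_1$ is bounded. Hence the rate drops by $O(r^\gamma)$. The pair $(v_1,w_1)$ is admissible with the intervals $I_j$ in place of $I$ and with $Z_{I_j}=Z$. We also require $r<\sigma$ and
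\begin{equation}\label{escape}
\frac{(2r)^{1-\gamma}}{1-\gamma}<\frac12\min_j\int\beta_j .
\end{equation}

\emph{Step 3: splitting the segments.} For $1\le m\le K$ choose a profile $V^m$ whose zeros are the integers in $[-2m,2m]$, such that $V^m=(-1)^i[s-i]$ near each zero $i$ and $V^m=[s]$ for $|s|\ge2m+1$. Thus the odd zeros attract and the even zeros repel. Put
$$V_{j,z}=V^{K+1-j}\ \text{ if $z$ is a source},\qquad V_{j,z}=-V^j\ \text{ if $z$ is a sink}.$$
For $\rho<r/(2K+1)$ define
$$\tilde v(t,s)=\beta_j(t)\,\rho^\gamma\,V_{j,z}\Big(\frac{s-z}\rho\Big)\qquad(t\in I_j,\ z\in Z,\ |s-z|\le r),$$
and let $\tilde v=v_1$ elsewhere. The difference $\tilde v-v_1$ is $O(\rho^\gamma)$ uniformly and $O(\rho^{\gamma-\alpha})$ in $C^\alpha$. Definition \ref{adm}(i) holds, the new set $Z_{I_j}$ consisting of the points $z+i\rho$ with $V_{j,z}(i)=0$.

We now correct $w_1$. All constants in the rest of this step are independent of $\rho$. Fix $j$ and a point $(z_1,\dots,z_d)\in Z^d$, and move this point to the origin. There are $r'\le r$ and a compact set $I_j'\subset\inte I_j$ such that, for $|y|\le r'$, the bounds of Definition \ref{adm}(iii) hold for $t\in I_j$, and $w_1$ is independent of $y$ for $t\in I_j\setminus I_j'$. Let $\xi$ be a compactly supported cut-off equal to $1$ near $[-2K,2K]^d$. For $t\in I_j$ put
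$$w_2(t,y)=w_1(t,y)+\xi(y/\rho)\big(w_1(t,0)-w_1(t,y)\big).$$
Since $|w_1(t,y)-w_1(t,0)|\le C|y|^{1-\gamma}$, on $I_j\times\{|y|\le r'\}$ the function $w_2$ is smooth and
$$|\partial_tw_2|\le C,\qquad|\nabla_yw_2|\le C(\rho+|y|)^{-\gamma},\qquad|\tilde v(t,y_i)|\le C(\rho+|y|)^\gamma .$$
Thus $L_{\tilde v}w_2\ge-C_1$ on this cylinder. The difference $L_{\tilde v}w_2-L_{v_1}w_1$ has the following properties:
\begin{itemize}
\item it vanishes for $t\in I_j\setminus I_j'$ and $|y|\le r'$;
\item it is at most $CR^{-\gamma}$ in absolute value for $R\rho\le|y|\le r'$, if $R$ is large;
\item it is $O(\rho^\gamma)$ outside the cylinders around the points of $Z^d$.
\end{itemize}
So only the set $I_j'\times\{|y|\le R\rho\}$ needs to be repaired. Take a smooth $\mu\ge0$, compactly supported in $\inte I_j$, with $\mu\beta_j\ge C_1+\lambda$ on $I_j'$. Let $H$ be given by Lemma \ref{corr} for the profiles $V_{j,z_1},\dots,V_{j,z_d}$, and put
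$$\tilde w=w_2+\mu(t)\,\rho^{1-\gamma}H(y/\rho).$$
Then
$$L_{\tilde v}\tilde w=L_{\tilde v}w_2+\mu\beta_j\,\langle\mathbf V,\nabla H\rangle(y/\rho)+O(\rho^{1-\gamma}).$$
We do this for every $j$ and every point of $Z^d$. Choosing $R$ large, then $\eta$ small, and then $\rho$ small, we get $L_{\tilde v}\tilde w\ge\lambda'$ off the segments.

The difference $\tilde w-w_1$ is supported within $O(\rho)$ of the segments of $(v_1,w_1)$. It is $O(\rho^{1-\gamma})$, and the integral of the $p$-th power of its gradient is $O(\rho^{d-\gamma p})$. Near a new segment we have $\tilde w=w_1(t,0)+\mu(t)\rho^{1-\gamma}H(y/\rho)$, so Definition \ref{adm}(iii) and (iv) hold. The new segments lie within $O(\rho)$ of the segments $I_j\times\{z\}$, $z\in Z^d$, whose total length is less than $N\sigma$. This proves (a) and (b) for small $\sigma$, provided that $\rho$ is small enough. One more upper bound on $\rho$ is imposed below.

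\emph{Step 4: proof of (c).} Time reversal exchanges sources and sinks and reverses the order of the intervals $I_j$, so it preserves the form of $\tilde v$. It therefore suffices to treat $\Delta^+$.

We need one fact about the old equation $\dot s=v(t,s)$. Two solutions which agree at $t\in I$ coincide on the rest of $J$ if $t=\max I$, or if their common value is not a source. Indeed, during $I$ a source cannot be reached from outside, near a sink $v$ is nonincreasing in $s$, and elsewhere $v$ is smooth. It is also smooth on $[\max I,\max J]\times\T$.

Suppose that $\Delta^+(\tilde v,J)\ge\delta$ along a sequence $\sigma\to0$. Choose solutions $a_\sigma,b_\sigma$ and times $t_\sigma<t_\sigma'$ such that the solutions agree at $t_\sigma$, differ on $(t_\sigma,t'_\sigma]$, and are at least $\delta/2$ apart at $t'_\sigma$. The field $\tilde v$ cannot be smooth near the branching point. Hence $t_\sigma\in I_j$ and $a_\sigma(t_\sigma)=z+\rho s_0$, where $z\in Z$ and $V_{j,z}(s_0)=0$. After passing to a subsequence, $z$ is fixed, $t_\sigma\to t_0\in I$, and the solutions converge uniformly to solutions $a,b$ of the old equation with $a(t_0)=b(t_0)=z$. These limits differ at some later time, so $z$ is a source.

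We treat the case $s_0\ge0$; the other one is symmetric. Put $i=\lfloor s_0/2\rfloor$, and use the coordinate $(s-z)/\rho$. The profiles $V^m$ act on the successive intervals with $m=K,K-1,\dots,1$, and $m\ge i$ at time $t_\sigma$. Between these intervals the field vanishes for $|s-z|\le r$. As long as $m>i$, the endpoints of $[2i-1,2i+1]$ are attracting zeros, so neither solution leaves this set. If $i\le1$ along a subsequence, both solutions therefore stay within $r$ of $z$ until time $\max I-2\sigma$. Then $a=b=z$ on $[t_0,\max I]$, a contradiction.

So let $i\ge2$. Let $\tau_\sigma$ be the larger of $t_\sigma$ and the left endpoint of the interval with $m=i$. Up to time $\tau_\sigma$ both solutions are within $r$ of $z$. During the interval with $m=i$, and in the following gap, they cannot go below $2i-1$. On the next interval, say $I_l$, the profile $V^{i-1}$ is positive on $[2i-1,\infty)$. Hence both solutions pass $2K+1$ by the time the integral of $\beta_l$ reaches $C\rho^{1-\gamma}$, where $C$ depends only on the profiles. We require $\rho$ to be so small that $C\rho^{1-\gamma}<\frac12\min_j\int\beta_j$. From then on, $\dot s\ge\beta_l(t)[s-z]$ while $s\le z+2r$. By (\ref{escape}), both solutions have reached $z+2r$ by the end of $I_l$, and hence by time $\tau_\sigma+3\sigma$. Afterwards they obey $\dot s=\beta(t)[s-z]$ as long as they stay in a fixed neighborhood of $z$.

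Let $\tau_\sigma\to\tau$ along a subsequence. We conclude that $a=b=z$ on $[t_0,\tau]$ and, for $t$ slightly greater than $\tau$,
$$(a(t)-z)^{1-\gamma}=(b(t)-z)^{1-\gamma}=(1-\gamma)\int_\tau^t\beta .$$
The right-hand side is positive unless $\tau=\max I$. In either case the fact stated above gives $a=b$ on the rest of $J$. This contradiction proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex}]
We begin with the initial pair. Choose a smooth positive function $c$ on $[0,1]$ with $c(0)=2c(1)$ and $c'=3$ near $0$ and $1$. Let $V:\T\to\R$ have the sign of $\sin2\pi s$, equal $[s]$ near $0$ and $-[s-1/2]$ near $1/2$, and be smooth elsewhere. Put $\mathbf V=(V(y_i))_i$. The construction of $H_1$ in Lemma \ref{corr}, with $P_i=-\cos2\pi s$, gives after normalization a function $H$ on $\T^d$ with $\langle\mathbf V,\nabla H\rangle\ge1$ off the zeros of $\mathbf V$.

Choose a compact interval $I\subset(0,1)$ whose interior contains the closure of $\{c'\ne3\}$, and $\beta$ as in Definition \ref{adm}. Choose a smooth $\mu\ge0$, compactly supported in $\inte I$, with $c'+\mu\beta\ge3$. For a large integer $M$ the pair
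$$v_0=\beta(t)M^{-\gamma}V(Ms),\qquad w_0=c(t)+\mu(t)M^{\gamma-1}H(My)$$
is admissible with rate $2$, and $|v_0|<\varepsilon/\sqrt d$ and $|w_0-c|<\frac12\min c$.

The Arzel\`a--Ascoli theorem has two consequences. First, $\Delta^\pm(\cdot,J)$ are upper semi-continuous with respect to uniform convergence. Second, if $\Delta^+(v,[t_1,t_2])<e$, then there is $\delta>0$ with the following property: every continuous $v'$ which equals $v$ for $t\in[t_1,t_2]$ and satisfies $\Delta^+(v',[t_0,t_1])<\delta$ also satisfies $\Delta^+(v',[t_0,t_2])<e$.

Given an admissible pair, divide $[0,1]$ into consecutive intervals $J$, each containing exactly one of the intervals $I$ in its interior. Apply Lemma \ref{step} to them from right to left, choosing $\delta$ each time by the second consequence. This makes $\Delta^+(\cdot,[0,1])$ as small as we wish. Going from left to right does the same for $\Delta^-$.

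By induction we obtain admissible pairs $(v_l,w_l)$ with rates greater than $1$, and compact neighborhoods $N_l\subset(0,1)\times\T^d$ of their sets $\Sigma_l$, such that for $l\ge1$:
\begin{itemize}
\item $\Delta^+(v_l,[0,1])<1/l$ for odd $l$, and $\Delta^-(v_l,[0,1])<1/l$ for even $l$;
\item $N_l\subset\inte N_{l-1}$, and $w_l=w_{l-1}$ off $N_{l-1}$;
\item $N_l$ is covered by finitely many balls whose radii sum to less than $1/l$.
\end{itemize}
We take the successive changes so small that the pairs converge in norm to a pair $(v,w)$ which retains all the strict bounds on $\Delta^\pm$, as well as $|v|<\varepsilon/\sqrt d$ and $|w-c|<\frac12\min c$. The first consequence makes this possible.

Then $\Delta^\pm(v,[0,1])=0$, so the equation $\dot s=v(t,s)$ has unique solutions in both time directions. The compact set $S_0=\bigcap N_l$ has $\mathcal H^1(S_0)=0$. Near any point outside $S_0$ the sequence $w_l$ is eventually constant in $l$, so $w$ is smooth and $L_vw\ge1$ there. For $t$ near $0$ and $1$ we have $v=0$ and $w=c(t)$.

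It remains to repeat this block at all dyadic scales. For $x=(x_1,y)$ with $2^j\le|x_1|\le2^{j+1}$, $j\in\mathbb Z$, put $t=2-2^{-j}|x_1|$ and
$$g_i(x)=v(t,2^{-j}y_i),\qquad\overline w(x)=2^jw(t,2^{-j}y).$$
Let $\overline w=0$ on $B$, and let $S$ be the set of points with $(t,2^{-j}y)\in S_0$. By the choice of $c$, adjacent blocks match smoothly. The function $\overline w$ is comparable to $|x_1|$. For $2^j\le R$, periodicity shows that the integral of $|\nabla\overline w|^p$ over the $j$-th block intersected with $\{|y|\le R\}$ is $O(2^jR^d)$. Hence $\overline w\in W^{1,p}_{loc}(\R^n)$.

The transversal equations decouple, which gives (i). We have $\langle\nabla\overline w,f\rangle=L_vw$, which gives (ii). Upper semi-continuity in (iii) follows from $|g|\le\varepsilon$. Finally, along a solution $|x_1|$ has derivative $-1$ off $B$. A solution starting in $B$ must therefore stay in $B$, where $\dot x_1=\pm1$. This is impossible.
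\end{proof}

\section{Concluding remarks}

In the example, the projection of $S$ to the $x_1$-axis has measure zero. So along every trajectory $\overline w$ has derivative at least $1$ for all times outside a relatively closed null set, although it tends to zero when the trajectory reaches $B$. In particular, the pointwise requirements of Definition 3.1 in \cite{IKR} cannot be waived on an arbitrary closed set of zero length.

The minimum in Definition \ref{ql} cannot be replaced by a maximum, even for Lipschitz functions. In polar coordinates in the plane, let $F=\{-e_r\pm e_\vartheta\}$ off the origin, and let $F(0)$ be the circle of radius $\sqrt2$. Put $w=r\,q(\vartheta)$ with $q=1+3\dist(\vartheta,\frac\pi5\mathbb Z)<2$. Then $\max_{v\in F}\langle\nabla w,v\rangle=3-q>1$ almost everywhere, but no solution starts from the origin. For single-valued mappings, such as the one in Theorem \ref{ex}, the two versions coincide.

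Theorem \ref{main} does not contain the main theorem of \cite{IKR}, which allows discontinuities of $F$ among the good points. It identifies the exact Sobolev regularity needed in the case where there are none. We leave two questions open.

1. Theorem \ref{ex} covers H\"older moduli. Does an example with unique trajectories exist for every modulus for which (\ref{crit}) fails with $k=1$?

2. The field in Theorem \ref{ex} is built from infinitely many scales. If a single-valued field is continuous and semi-algebraic on the good set and has unique trajectories there, does a $W^{1,1}$ quasi-Lyapunov function guarantee existence?

\end{document}
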